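# A SHORT PROOF OF THE ALPHA-THEOREM FOR NEWTON'S METHOD WITH CONSTANT RANK DERIVATIVES.

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of the alpha-theorem of Dedieu and Kim, which guarantees from data at the starting point that Newton's sequence for an analytic system with constant rank derivatives converges to a least-square solution. The proof also removes the condition number from their criterion: $\alpha_1\le 1/20$ suffices in place of $\alpha_1K\le 1/48$.

Subject Classification: 65H10.
Key words: Newton's Method, Alpha-Theory, Constant Rank, Least-Square Solution.

## 1. Introduction.

Let $\mathbf E$ and $\mathbf F$ be Euclidean spaces and let $f:U\to\mathbf F$ be a $C^1$ map on an open set $U\subset\mathbf E$. Newton's method replaces a point $x$ by the nearest point $y$ which minimizes $\|f(x)+Df(x)(y-x)\|$, namely

$$y=N_f(x)=x-Df(x)^\dagger f(x).$$

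Here $A^\dagger$ is the Moore-Penrose inverse of the linear operator $A$. We shall use that $A^\dagger A$ and $AA^\dagger$ are the orthogonal projections onto $(\operatorname{Ker}A)^\perp$ and $\operatorname{Im}A$, that $A^\dagger AA^\dagger=A^\dagger$, and that $\operatorname{Ker}A^\dagger=\operatorname{Ker}A^*$. By the last property, the fixed points of $N_f$ are the stationary points of $\|f\|^2$. They are called the least-square solutions of $f=0$.

In this generality the iteration goes back to Ben-Israel [1]. For analytic $f$, the alpha-theory of Kim [8] and Smale [11] predicts its behavior from the derivatives of $f$ at one point. Shub and Smale [10] treated surjective derivatives. Dedieu and Shub [3] treated injective ones, using the invariants

$$\beta_1(f,x)=\|Df(x)^\dagger\|\,\|f(x)\|,\qquad \gamma_1(f,x)=\sup_{k\ge2}\left(\|Df(x)^\dagger\|\,\left\|\frac{D^kf(x)}{k!}\right\|\right)^{\frac1{k-1}},$$

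$$\alpha_1(f,x)=\beta_1(f,x)\gamma_1(f,x).$$

Dedieu and Kim [2] then dealt with constant rank derivatives. To state their main result, let $K(A)=\|A\|\,\|A^\dagger\|$. Fix $x_0\in U$, write $x_{k+1}=N_f(x_k)$, and let $\Omega$ be the closed ball with center $x_0$ and radius $2\|x_1-x_0\|$. Our standing hypothesis is

$$\Omega\subset U\quad\text{and}\quad \operatorname{Rank}Df(x)\le\operatorname{Rank}Df(x_0)\ \text{ for all }x\in\Omega. \tag{H}$$

The inclusion is automatic when $U=\mathbf E$ and is implicit in [2] otherwise. The rank condition is assumed in [2] on the whole domain: there $\operatorname{Rank}Df\le r$ throughout, and $\operatorname{Rank}Df(x_0)=r$ is imposed just before Lemma 16.

**Theorem 1.** *(Dedieu-Kim [2, Theorem 7]) Let $f$ be analytic and satisfy* (H). *If*

$$\alpha_1(f,x_0)K(Df(x_0))\le\frac1{48},$$

*then*

1. *Newton's sequence is well defined and $\|x_{k+1}-x_k\|\le\left(\frac12\right)^k\|x_1-x_0\|$ for all $k\ge0$,*
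2. *it converges to a point $\xi$ with $Df(\xi)^\dagger f(\xi)=0$ and $\|\xi-x_0\|\le2\|x_1-x_0\|$.*

The original proof rests on nine lemmas (1–5 and 15–18 in [2]). They include the perturbation theorems of Mirsky and Wedin, and estimates for the variation of $\alpha_1$, $\beta_1$, $\gamma_1$ and $K$ from point to point. Xu and Li [13], [14] later studied constant rank systems under weak Lipschitz conditions, and [14] extends and improves Theorem 1.

Another line of work, in the spirit of Deuflhard and Heindl [4], is due to Häußler [6], Hu, Shen and Li [7], Li, Hu and Wang [9], and Gonçalves and Oliveira [5]. It *assumes* that, for some $\kappa<1$ and all $x,y$ in the domain,

$$\|Df(y)^\dagger(I-Df(x)Df(x)^\dagger)f(x)\|\le\kappa\|y-x\|, \tag{1}$$

and then compares Newton's sequence with a scalar majorizing sequence. Such results give Theorem 1 only after (1) has been derived from the data at $x_0$. Zeng [15] estimates the left side of (1) by perturbation bounds for projections. He obtains local convergence near a semiregular zero, with unspecified constants.

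We prove the following stronger form of Theorem 1.

**Theorem 2.** *Let $f$ be analytic and satisfy* (H). *If $\alpha_1(f,x_0)\le\frac1{20}$, then conclusions 1 and 2 of Theorem 1 hold.*

Analyticity serves only to supply a Lipschitz constant for $Df$. What the argument really shows is this.

**Theorem 3.** *Let $f$ be $C^1$ and satisfy* (H), *and let $Df$ be $L$-Lipschitz on $\Omega$. If*

$$L\,\|Df(x_0)^\dagger\|^2\,\|f(x_0)\|\le\frac17,$$

*then conclusions 1 and 2 of Theorem 1 hold.*

The idea is to use the minimizing property of Newton's step. At any point $x$, this step does at least as well for the linearized system as the step which goes back to $x_0$. So the residual of the linearized system is at most $\|f(x_0)\|$ plus a Taylor remainder, everywhere in $\Omega$. This residual is also orthogonal to $\operatorname{Im}Df(x)$, so $Df(y)^\dagger$ nearly annihilates it when $y$ is close to $x$. The two facts give (1) at once.

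Consequently no invariant has to be followed along the sequence, no majorizing sequence is built, and no bound on a difference of Moore-Penrose inverses is needed. The norm $\|Df(x)\|$ is never estimated, which is why $K$ disappears.

Several ingredients are borrowed. Lemma 1 below is classical (compare [2, Lemma 4]). The identity behind Lemma 2 is one term of Wedin's decomposition of $B^\dagger-A^\dagger$ [12]. Splitting $f(N_f(x))$ into the linearized residual and a Taylor remainder is standard, see for instance [5] and [15]. Our contribution is the short route obtained by combining them with the comparison step (4). We have not optimized the constants. We have not seen the full texts of [13] and [14], and we do not claim that our criteria improve on theirs.

Two examples illustrate the hypotheses. In both, $x_0=0$ and $\varepsilon>0$.

The system $f(s,t,u)=(Ms,\ t+\varepsilon,\ t^2+\varepsilon)$, with $M\ge1$, has no zero, and its derivative has rank 2 everywhere. Here $\alpha_1=\sqrt2\,\varepsilon$ and $K=M$. If $\sqrt2\,\varepsilon\le1/20$, Theorem 2 applies for every $M$, while the criterion of Theorem 1 fails for large $M$.

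The rank condition in (H) cannot be omitted. For $f(s,t)=(s-\varepsilon,\ st+\varepsilon)$ we have $\alpha_1=\varepsilon/\sqrt2$ and $K=1$. But $x_1=(\varepsilon,0)$ and $x_2=(\varepsilon,-1)$, so conclusion 1 fails for small $\varepsilon$.

## 2. Proofs.

We need two facts about linear operators $A,B:\mathbf E\to\mathbf F$.

**Lemma 1.** *If $\operatorname{Rank}B\le\operatorname{Rank}A$, $\|A^\dagger\|\le1$ and $\|B-A\|\le\varepsilon<1$, then $\|B^\dagger\|\le1/(1-\varepsilon)$.*

**Proof.** For $w\in W=(\operatorname{Ker}A)^\perp$ we have $\|w\|=\|A^\dagger Aw\|\le\|Aw\|$, hence $\|Bw\|\ge(1-\varepsilon)\|w\|$. Thus $B(W)$ has dimension $\operatorname{Rank}A\ge\operatorname{Rank}B$, so $B(W)=\operatorname{Im}B$. Given $v\in\mathbf F$, choose $w\in W$ with $Bw=BB^\dagger v$. Then

$$\|B^\dagger v\|=\|B^\dagger Bw\|\le\|w\|\le\frac{\|Bw\|}{1-\varepsilon}\le\frac{\|v\|}{1-\varepsilon}.\qquad\square$$

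**Lemma 2.** *If $A^*\rho=0$, then $\|B^\dagger\rho\|\le\|B^\dagger\|^2\,\|B-A\|\,\|\rho\|$.*

**Proof.** Since $BB^\dagger$ is self-adjoint, $B^\dagger\rho=B^\dagger(BB^\dagger)^*\rho=B^\dagger(B^\dagger)^*(B-A)^*\rho$. $\square$

If $x_1=x_0$, Newton's sequence is constant and the three theorems are trivial. We therefore suppose that $\delta=\|x_1-x_0\|>0$, so that $Df(x_0)\neq0$. Multiplying $f$, and with it $L$, by a positive constant changes neither $N_f$ nor any of the hypotheses. Hence we may assume

$$\|Df(x_0)^\dagger\|=1,\qquad\text{so that}\qquad \delta\le\beta:=\|f(x_0)\|.$$

**Proof of Theorem 3.** The hypothesis now reads $L\beta\le\frac17$. For $y\in\Omega$ we have $\|Df(y)-Df(x_0)\|\le2L\beta\le\frac27$, and Lemma 1 gives

$$\|Df(y)^\dagger\|\le\tfrac75. \tag{2}$$

Since $\Omega$ is convex, Taylor's formula gives

$$\|f(y)-f(x)-Df(x)(y-x)\|\le\tfrac L2\|y-x\|^2\qquad(x,y\in\Omega). \tag{3}$$

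For $x\in\Omega$, consider the residual of the linearized system,

$$\rho(x)=f(x)+Df(x)(N_f(x)-x)=(I-Df(x)Df(x)^\dagger)f(x).$$

It satisfies $Df(x)^*\rho(x)=0$, and it is the shortest vector in $f(x)+\operatorname{Im}Df(x)$. Comparing it with $f(x)+Df(x)(x_0-x)$ and using (3), we get

$$\|\rho(x)\|\le\|f(x)+Df(x)(x_0-x)\|\le\beta+\tfrac L2(2\beta)^2\le\tfrac97\beta. \tag{4}$$

Suppose now that $x$ and $y=N_f(x)$ lie in $\Omega$ and that $\|y-x\|\le\beta$. We bound the first term below by Lemma 2, (2) and (4), and the second by (2) and (3):

$$\begin{aligned}
\|N_f(y)-y\|&\le\|Df(y)^\dagger\rho(x)\|+\|Df(y)^\dagger(f(y)-\rho(x))\|\\
&\le\left(\tfrac75\right)^2L\|y-x\|\cdot\tfrac97\beta+\tfrac75\cdot\tfrac L2\|y-x\|^2\\
&\le\left(\tfrac9{25}+\tfrac1{10}\right)\|y-x\|\ \le\ \tfrac12\|y-x\|.
\end{aligned}\tag{5}$$

Conclusion 1 follows by induction. It holds for $k=0$. If $\|x_{j+1}-x_j\|\le2^{-j}\delta$ for all $j\le k$, then $x_k$ and $x_{k+1}$ lie in $\Omega$ and are at distance at most $\delta\le\beta$. So (5) gives $\|x_{k+2}-x_{k+1}\|\le2^{-k-1}\delta$.

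The sequence is therefore Cauchy, and its limit $\xi$ lies in $\Omega$. Finally $\rho(x_k)=f(x_k)+Df(x_k)(x_{k+1}-x_k)$ tends to $f(\xi)$. Passing to the limit in $Df(x_k)^*\rho(x_k)=0$ gives $Df(\xi)^*f(\xi)=0$, that is, $Df(\xi)^\dagger f(\xi)=0$. $\square$

**Proof of Theorems 1 and 2.** Since $K(Df(x_0))\ge1$, Theorem 1 is a special case of Theorem 2. To prove the latter, put $\gamma=\gamma_1(f,x_0)$. Then $\beta\gamma\le\frac1{20}$ and $\|D^kf(x_0)\|\le k!\,\gamma^{k-1}$ for $k\ge2$.

For $x\in\Omega$ we have $\gamma\|x-x_0\|\le2\beta\gamma\le\frac1{10}$. So the Taylor series of $f$ at $x_0$ converges on a neighborhood of the connected set $\Omega$, and by the identity theorem it represents $f$ near $\Omega$. Differentiating it twice we find, for $x\in\Omega$,

$$\|D^2f(x)\|\le\gamma\sum_{k\ge2}k(k-1)\left(\tfrac1{10}\right)^{k-2}=\frac{2\gamma}{(9/10)^3}=:L.$$

Thus $Df$ is $L$-Lipschitz on $\Omega$, with $L\beta\le\frac{100}{729}<\frac17$, and Theorem 3 applies. $\square$

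## References

[1] Ben-Israel, A., *A Newton-Raphson Method for the Solution of Systems of Equations*, J. Math. Anal. Appl. 15 (1966), pp. 243–252.

[2] Dedieu, J.-P. and M.-H. Kim, *Newton's Method for Analytic Systems of Equations with Constant Rank Derivatives*, J. Complexity 18 (2002), pp. 187–209. Statement numbers refer to the preprint version.

[3] Dedieu, J.-P. and M. Shub, *Newton's Method for Overdetermined Systems of Equations*, Math. Comp. 69 (2000), pp. 1099–1115.

[4] Deuflhard, P. and G. Heindl, *Affine Invariant Convergence Theorems for Newton's Method and Extensions to Related Methods*, SIAM J. Numer. Anal. 16 (1979), pp. 1–10.

[5] Gonçalves, M. L. N. and P. R. Oliveira, *Convergence of the Gauss-Newton Method for a Special Class of Systems of Equations under a Majorant Condition*, Optimization, doi:10.1080/02331934.2013.778854; arXiv:1206.4103.

[6] Häußler, W. M., *A Kantorovich-type Convergence Analysis for the Gauss-Newton-Method*, Numer. Math. 48 (1986), pp. 119–125.

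[7] Hu, N., W. Shen and C. Li, *Kantorovich's Type Theorems for Systems of Equations with Constant Rank Derivatives*, J. Comput. Appl. Math. 219 (2008), pp. 110–122.

[8] Kim, M.-H., *On Approximate Zeros and Rootfinding Algorithms for a Complex Polynomial*, Math. Comp. 51 (1988), pp. 707–719.

[9] Li, C., N. Hu and J. Wang, *Convergence Behavior of Gauss-Newton's Method and Extensions of the Smale Point Estimate Theory*, J. Complexity 26 (2010), pp. 268–295.

[10] Shub, M. and S. Smale, *Complexity of Bézout's Theorem IV: Probability of Success, Extensions*, SIAM J. Numer. Anal. 33 (1996), pp. 128–148.

[11] Smale, S., *Newton's Method Estimates from Data at One Point*, in: The Merging of Disciplines (R. Ewing, K. Gross and C. Martin, eds.), Springer, 1986.

[12] Wedin, P.-Å., *Perturbation Theory for Pseudo-Inverses*, BIT 13 (1973), pp. 217–232.

[13] Xu, X. and C. Li, *Convergence of Newton's Method for Systems of Equations with Constant Rank Derivatives*, J. Comput. Math. 25 (2007), pp. 705–718.

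[14] Xu, X. and C. Li, *Convergence Criterion of Newton's Method for Singular Systems with Constant Rank Derivatives*, J. Math. Anal. Appl. 345 (2008), pp. 689–701.

[15] Zeng, Z., *A Newton's Iteration Converges Quadratically to Nonisolated Solutions Too*, arXiv:2101.09180.
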